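\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{The Multiplicity Penalty in Coverage Audits:\\[4pt]
A Transition Between Three and Four Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-recall filter is often a union of $k$ scored detectors, each with its own threshold. We ask how many relevance labels are needed to set the thresholds so that, with confidence $1-\delta$, fewer than $m$ relevant items in a corpus of size $N$ are missed, at a review burden no greater than that of the best setting that misses none. For one threshold, the fixed-sequence audit of Anthony and Salehzadeh Nobari pays no multiplicity penalty: order $(N/m)\log(1/\delta)$ labels suffice, as for a single generator. We determine how far this extends. The same order suffices for two and for three thresholds, but only if labels are chosen adaptively. For four thresholds it does not: we construct a corpus on which every randomised adaptive audit needs order $(N/m)\log(N/m)$ labels, or a constant fraction of the corpus if that is smaller. For $4\le k\le\sqrt{N/m}$ the minimax cost is of order $\min\{N,(N/m)(k\log(N/m)+\log(1/\delta))\}$, which uniform sampling already attains. The upper bound applies to every pre-specified family, and replaces the logarithm of its size by the logarithm of an overlap index. The lower bound hides a zero-miss generator in a set system of Pach--Tardos type.
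\end{abstract}

\section{Introduction}
\label{sec:intro}

The first stage of a review pipeline discards most of a corpus, and relevant items discarded there are not seen again. Anthony and Salehzadeh Nobari~\cite{AS2026} study the cost of certifying that this loss is small. They show that, for a fixed candidate generator excluding $N_0$ items, order $N_0/m$ labels are necessary and sufficient to certify fewer than $m$ misses when there are none.

Usually the generator has to be chosen as well as certified. The formulation in~\cite{AS2026} is to report the least burdensome member of a pre-specified family that meets the target, and that paper offers two kinds of guarantee for this choice. For a general family, it pays the logarithm of the family size, or a VC-dimension term with a logarithmic factor. For a nested family, it tests the members in a fixed order and pays no such penalty. This leaves open whether the penalty is needed once the family is not nested.

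We answer this question for the families next in line, the unions of $k$ nested families. Nesting turns out to be unnecessary. The penalty can be removed for $k\le3$, and it must be paid in full for $k\ge4$.

\subsection{Motivating examples}

\paragraph{Hybrid retrieval.}
A document is sent for review if its keyword score, its embedding similarity, or a classifier score exceeds the corresponding threshold. Lowering one threshold gives a nested family. Trading one threshold against another gives candidate sets that are not comparable, so there is no natural order in which to test them.

\paragraph{Several ordered rule lists.}
An analyst keeps $k$ ordered lists of component detectors, one for each language or type of evidence, and takes a prefix of each list. This is again a union of $k$ thresholded scores. An item's score for a list is minus the position of the first detector that catches it.

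\subsection{Contributions}

The table gives the minimax number of labels in units of $N/m$, up to absolute constants. Each cost is capped by the $N$ labels of a complete review. The precise statement is Corollary~\ref{cor:minimax}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
Thresholds & Non-adaptive audits & Adaptive audits\\
\midrule
$k=1$ & $\log(1/\delta)$ & $\log(1/\delta)$\\
$k=2,3$ & $\log(N/m)+\log(1/\delta)$ & $\log(1/\delta)$\\
$k\ge4$ & $k\log(N/m)+\log(1/\delta)$ & $k\log(N/m)+\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{center}

The main results are the two lower entries of the last column.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Selection without a multiplicity penalty:}
Every family admits an adaptive audit whose penalty is the logarithm of its overlap index (Theorem~\ref{thm:upper}). This index is bounded by an absolute constant for three thresholds, and for linear rules in three features. The audit makes no concession on burden.
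\item \textbf{A matching lower bound from four thresholds on:}
For $k\ge4$, no audit improves on the VC-class design bound of~\cite[Section~7]{AS2026} by more than a constant factor (Theorem~\ref{thm:lower}). This holds even if the audit sees all scores, chooses labels adaptively, errs with probability $1/8$, and is allowed a burden slack of order $(m/N)^{1/8}$.
\end{enumerate}
The other entries follow from standard arguments, given in Section~\ref{sec:minimax}.

\subsection{Relation to existing work}

The model, the burden objective and the nested case come from~\cite{AS2026}. In distribution-free risk control, Learn then Test~\cite{LTT} and Pareto Testing~\cite{Pareto} handle several parameters by multiple testing, for example along an order learned from a separate sample. They establish validity, and do not determine the number of labels needed to match the best generator.

The closest mathematical work concerns $\varepsilon$-nets. Halfspaces in $\mathbb R^3$ have nets of size $O(1/\varepsilon)$~\cite{MSW}. Pach and Tardos~\cite{PT} showed that anchored boxes and halfspaces in $\mathbb R^4$ can require order $\varepsilon^{-1}\log(1/\varepsilon)$. Our transition has the same geometric source. We borrow their grid of rectangles, its embedding in four dimensions, and their conversion of boxes into halfspaces. The ordering in Lemma~\ref{lem:order} adapts the quasi-uniform sampling of Varadarajan~\cite{Var} and Chan, Grant, K\"onemann and Sharpe~\cite{CGKS}. Kupavskii and Zhivotovskiy~\cite{KZ} relate net sizes to quantities from active learning.

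Neither of our bounds follows from the corresponding result on nets. A net is built with full knowledge of the set to be hit, whereas an audit does not know the relevant set and pays for every irrelevant item it inspects. In the other direction, an audit that is allowed to err need not find a relevant item in each pool it rejects, so its sample need not contain a net.

In multi-armed bandits, median elimination~\cite{EMM} removes the union-bound logarithm for unstructured arms, which correspond here to disjoint pools. For overlapping sets of Gaussian arms, Chen et al.~\cite{CGLQW} show that the logarithm of the family size is unavoidable in general. Katz-Samuels et al.~\cite{KJKJ} replace it by a Gaussian width, and Maiti, Xu and Jamieson~\cite{MXJ} study how much adaptivity can save for linear bandits. Those results concern additive noise, and do not give the zero-miss rates above. The logarithm for non-adaptive audits is the coupon-collector effect familiar from proper PAC learning~\cite{BHMZ}. Our proofs also use a ghost sample~\cite{VC}, a logarithmic potential as in optimal design~\cite{KW}, and a second-moment bound through path overlaps as in~\cite{ACHZ}.

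\section{Problem setup}
\label{sec:setup}

\subsection{Finite-corpus model}

The corpus $\mathcal X_N$ has $N$ items, of which an unknown subset $S$ is relevant. A candidate generator $g:\mathcal X_N\to\{0,1\}$ has excluded pool $E(g)=\{x:g(x)=0\}$. Its missed count and review burden are
\[
M_0(g)=|E(g)\cap S|,\qquad B_N(g)=1-|E(g)|/N .
\]
A family $\mathcal G$ of generators is fixed in advance and contains $g\equiv1$. A \emph{pool} is a set $E(g)$ with $g\in\mathcal G$, and we identify each generator with its pool. The benchmark burden is
\[
B^\star=\min\{B_N(g):g\in\mathcal G,\ M_0(g)=0\}.
\]
Given known scores $s_1,\dots,s_k:\mathcal X_N\to\mathbb R$, the \emph{$k$-threshold family} has the pools
\[
E_\theta=\{x:s_j(x)\le\theta_j\text{ for all }j\},\qquad\theta\in\mathbb R^k .
\]
An item is thus reviewed when any one of its scores exceeds its threshold.

\subsection{Audit model}

A \emph{selection audit} requests noiseless labels one at a time and returns some $\widehat g\in\mathcal G$. It may randomise, and its requests may depend on earlier labels. It is \emph{non-adaptive} if the set of inspected items is drawn without reference to any label. Its \emph{cost} is the maximum over $S$ of the expected number of items inspected. Throughout, $m\in\{1,\dots,N\}$.

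\begin{definition}[Valid selection]
\label{def:valid}
A selection audit is \emph{$(m,\delta)$-valid} if, for every $S$, with probability at least $1-\delta$,
\[
M_0(\widehat g)<m\qquad\text{and}\qquad B_N(\widehat g)\le B^\star .
\]
We write $\mathsf C_k(N,m,\delta)$ for the least cost of a valid audit of the $k$-threshold family, in the worst case over the scores. The non-adaptive counterpart is $\mathsf C_k^{\mathrm{na}}(N,m,\delta)$.
\end{definition}

When $\mathcal G$ consists of one generator together with $g\equiv1$, this is the task of~\cite[Section~4.5]{AS2026} with equal error parameters. As in that paper, the family and the audit rule are fixed before any label is seen.

At any point in an audit, a pool is \emph{live} if it contains no item so far labelled relevant. Zero-miss pools are always live. A largest live pool therefore always has burden at most $B^\star$.

\section{Selection without a multiplicity penalty}
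\label{sec:upper}

\subsection{The overlap index}

The following quantity is a form of shallow-cell complexity~\cite{CGKS}.

\begin{definition}[Overlap index]
The \emph{overlap index} $\kappa=\kappa(\mathcal G)$ is the least number $\kappa\ge1$ with this property: for every $Y\subseteq\mathcal X_N$ and every integer $u\ge1$, at most $\kappa|Y|u^2$ distinct non-empty sets of size at most $u$ have the form $E\cap Y$ for a pool $E$.
\end{definition}

Always $\kappa\le|\mathcal G|$, but $\kappa$ can be far smaller.

\begin{lemma}[Three scores]
\label{lem:three}
The overlap index is bounded by an absolute constant for every $k$-threshold family with $k\le3$. The same holds if the items are points of $\mathbb R^3$ and each pool is cut out by a halfspace.
\end{lemma}

\begin{proof}
Clarkson and Shor~\cite{CS} proved that halfspaces cut $O(nu^2)$ subsets of size at most $u$ from $n$ points in general position in $\mathbb R^3$. A subset cut from a finite set by a halfspace can be cut off strictly, so it survives a small perturbation. The bound therefore holds without general position, which gives the second claim.

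For the first, add constant scores to make $k=3$. Replace the scores and thresholds by integer ranks, and map $x$ to $(4^{s_1(x)},4^{s_2(x)},4^{s_3(x)})$. Then $x\in E_\theta$ exactly when $\sum_j4^{-\theta_j}4^{s_j(x)}\le3$, which is a halfspace condition.
\end{proof}

The index enters the analysis through one lemma. Let $Z$ be a finite set of \emph{marks}, each attached to an item. For a pool $E$, write $Z\cap E$ for the marks attached to its items.

\begin{lemma}[Ordering the marks]
\label{lem:order}
There is a linear order $\preceq$ on $Z$ with the following property. For $z\in Z$, let $\mathcal D_z$ be the collection of distinct sets $\{z'\in Z\cap E:z'\preceq z\}$, over pools $E$ with $z\in Z\cap E$. Then
\[
\sum_{D\in\mathcal D_z}|D|^{-5}\le2\kappa .
\]
\end{lemma}

\begin{proof}
Let $Y\subseteq Z$ be non-empty, and let $D$ range over the distinct non-empty sets $Y\cap E$. Applying the definition of $\kappa$ to the items that carry $Y$ shows that at most $\kappa|Y|u^2$ of these sets have size $u$. Hence
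\[
\sum_{z\in Y}\sum_{D\ni z}|D|^{-5}=\sum_D|D|^{-4}\le\kappa|Y|\sum_{u\ge1}u^{-2}\le2\kappa|Y| .
\]
Some $z\in Y$ has inner sum at most $2\kappa$. Starting from $Y=Z$, place such a mark last, delete it, and repeat.
\end{proof}

\subsection{One phase of the audit}

The audit repeatedly proposes live pools, and samples an item more heavily the more often it has been proposed. A weight $w(x)>0$ says how often $x$ can be proposed before its sampling rate rises. Write $w(S)=\sum_{x\in S}w(x)$, and likewise for other functions of items. Call $w$ \emph{admissible} if
\[
\sum_{x\in E}\frac1{w(x)}\le N\qquad\text{for every live pool }E .
\]
The weight $w\equiv1$ is admissible. The aim is to reach an admissible weight with $w(S)$ of order $m$.

A \emph{phase} takes a weight $w$, a rate $q>0$, and a rule for choosing a live pool from the current loads and the labels seen. Fix a step size $h\le\min_xw(x)/8$ with $6/h$ an integer. Give each item a fresh independent Poisson process of rate one on $[0,\infty)$, whose points are its \emph{real marks}. Each item has a \emph{load} $\ell(x)$, initially zero. Its \emph{level} $j(x)$ is the least integer $j\ge0$ with $\ell(x)<2^jw(x)$. A mark of $x$ is \emph{exposed} if it lies in $[0,2^{j(x)}q]$.

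\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
Repeat the following step $6/h$ times.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Label every item that has an exposed real mark.
\item Choose a live pool $E$ by the given rule.
\item Add $h$ to $\ell(x)$ for every $x\in E$.
\end{enumerate}
\end{minipage}}
\end{center}

In the next three lemmas, expectations are conditional on everything before the phase.

\begin{lemma}[Cost of a phase]
\label{lem:cost}
If $w$ is admissible at the start, then the final loads satisfy $\sum_x\ell(x)/w(x)\le6N$, and the expected number of labels is at most $13qN$.
\end{lemma}

\begin{proof}
Every chosen pool was live at the start, so each step adds at most $hN$ to $\sum_x\ell(x)/w(x)$. This gives the first claim.

Each enlargement of an exposed interval is decided before the marks in the new part are seen. The expected number of exposed real marks is therefore at most $q\,\EE\sum_x2^{j(x)}$, evaluated at the final levels. Since $2^{j(x)}\le1+2\ell(x)/w(x)$, this is at most $13qN$.
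\end{proof}

The next lemma is the central estimate. It holds for every rule of choice.

\begin{lemma}[Relevant load]
\label{lem:load}
Let $\Lambda=768\log_2(2\kappa)$. The final loads satisfy
\[
\EE\,\ell(S)\le\frac{w(S)}8+\frac\Lambda q .
\]
\end{lemma}

\begin{proof}
Give each relevant item a second, independent Poisson process of rate one, whose points are \emph{ghost marks}. The audit never uses them. Equivalently, each relevant item has a process of rate two, and independent fair coins declare its marks real or ghost.

Fix a level $j$ and put $s_j=14j+48+2\lceil\log_2\kappa\rceil$. Let $Z$ be the set of all marks of relevant items that lie in $[0,2^jq]$. Condition on the number of such marks on each item, and order $Z$ by Lemma~\ref{lem:order} using only these numbers. The marks of $Z$ then have independent uniform positions and independent fair coins.

\textbf{Deceptive sets.}
Call $D\subseteq Z$ \emph{deceptive} if, at some step, at least $s_j$ of its marks are exposed and all of its exposed marks are ghosts. We bound the probability of this for a fixed $D$ in two ways.

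First, marks in $[0,q]$ are exposed at every step, so a deceptive set has no real mark there. This has probability $(1-2^{-j-1})^{|D|}$.

Second, condition further on the positions of all marks of all items. The marks exposed at a step are then determined by the coins of the marks exposed at earlier steps. List the marks of $D$ in order of exposure, breaking ties by $\preceq$. Each new mark on the list has a fair coin given the past, and deception requires the first $s_j$ to be ghosts. This has probability at most $2^{-s_j}$.

Taking the geometric mean of the two bounds, and using $e^{-y}\le120y^{-5}$, gives
\[
\PP\{D\text{ is deceptive}\}\le2^{-s_j/2}\exp(-2^{-j-2}|D|)\le120\cdot2^{5j+10-s_j/2}|D|^{-5}.
\]
Call $z\in Z$ \emph{bad} if some member of $\mathcal D_z$ is deceptive. By Lemma~\ref{lem:order}, conditionally on the numbers of marks,
\begin{equation}
\label{eq:bad}
\PP\{z\text{ is bad}\}\le2^{5j+18-s_j/2}\kappa\le2^{-2j-6}.
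\end{equation}

\textbf{Charging the load.}
Consider a step with chosen pool $E$. Since $E$ is live, every exposed mark in $Z\cap E$ is a ghost. Let $G$ consist of the marks in $Z\cap E$ whose items are currently at level $j$. These marks are all exposed. If $z\in G$ is not among the first $s_j$ members of $G$, then $\{z'\in Z\cap E:z'\preceq z\}$ is deceptive, so $z$ is bad. Therefore
\[
|G|\le s_j+|\{z\in G:z\text{ is bad}\}| .
\]
Let $\ell_j(x)$ be the load that $x$ gains in steps that it begins at level $j$. Then $\ell_j(x)\le2^jw(x)+h\le2^{j+1}w(x)$. Let $\gamma(x)$ be the number of ghost marks of $x$ in $Z$, and let $x_z$ be the item carrying $z$. Multiplying the last display by $h$ and summing over the steps gives
\[
\sum_{x\in S}\ell_j(x)\gamma(x)\le6s_j+2^{j+1}\sum_{z\text{ bad}}w(x_z).
\]
Now take unconditional expectations. The ghost marks are independent of the audit, so the left side has expectation $2^jq\,\EE\ell_j(S)$. Each relevant item carries $2^{j+1}q$ marks of $Z$ on average, so by~\eqref{eq:bad} the last term has expectation at most $q\,w(S)/16$. Thus
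\[
\EE\,\ell_j(S)\le2^{-j}\left(\frac{6s_j}q+\frac{w(S)}{16}\right).
\]
Summing over $j\ge0$ proves the lemma, because $\sum_j2^{-j}s_j=124+4\lceil\log_2\kappa\rceil\le128\log_2(2\kappa)$.
\end{proof}

\begin{lemma}[Renewing the weight]
\label{lem:renew}
Suppose that $w$ is admissible at the start, and that each step chooses a live pool maximising $\sum_{x\in E}(w(x)/8+\ell(x))^{-1}$. Then $w'=w/8+\ell$ is admissible at the end of the phase.
\end{lemma}

\begin{proof}
The maximum never increases, since loads grow and live pools only disappear. Let $F$ be its value at the end, and put $\Psi=\sum_x\log_2(1+8\ell(x)/w(x))$. Since $\log_2(1+y)\ge y$ on $[0,1]$, a step that chooses $E$ increases $\Psi$ by
\[
\sum_{x\in E}\log_2\left(1+\frac h{w(x)/8+\ell(x)}\right)\ge hF .
\]
Hence $\Psi\ge6F$ at the end. Jensen's inequality and Lemma~\ref{lem:cost} give $\Psi\le N\log_249<6N$. So $F\le N$.
\end{proof}

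\subsection{The selection audit}

\begin{theorem}[Selection at the price of the overlap index]
\label{thm:upper}
There is an absolute constant $C$ such that, for every $m$ and every $\delta\in(0,1)$, every family $\mathcal G$ has an $(m,\delta)$-valid selection audit of cost at most
\[
C\,\frac Nm\,\log(2\kappa)\,\log\frac2\delta .
\]
Its output satisfies $B_N(\widehat g)\le B^\star$ with probability one.
\end{theorem}

\begin{proof}
Put $\mu_i=2^{-i}N$ and $q_i=4\Lambda/\mu_i$. Let $I\ge0$ be least with $\mu_I\le m$, so that $\mu_I>m/2$. Start from $w_0\equiv1$. For $i=0,\dots,I-1$, run a phase with weight $w_i$, rate $q_i$ and the rule of Lemma~\ref{lem:renew}, and call the renewed weight $w_{i+1}$. By Lemma~\ref{lem:load},
\[
\EE\,w_{i+1}(S)\le\tfrac14\EE\,w_i(S)+\tfrac14\mu_i .
\]
Induction gives $\EE\,w_i(S)\le\mu_i$ for all $i\le I$.

Run one further phase with weight $w_I$ and rate $q_I$, choosing a largest live pool at every step. Let $\widetilde g$ be the generator chosen at a uniformly random step of this phase. Then $B_N(\widetilde g)\le B^\star$, and
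\[
\EE\,M_0(\widetilde g)=\frac{\EE\,\ell(S)}6\le\frac16\left(\frac{\mu_I}8+\frac{\mu_I}4\right)\le\frac m{16}.
\]
By Lemma~\ref{lem:cost}, the expected number of labels so far is at most $13N\sum_{i\le I}q_i\le208\Lambda N/m$.

It remains to raise the confidence. Carry out $J=\lceil\log_2(2/\delta)\rceil$ independent runs of this procedure. By Markov's inequality, some output has $M_0\le m/8$, except with probability at most $\delta/2$. Put $q=8\log(2J/\delta)/m$, give each item a fresh Poisson number of marks with mean $q$, and label the marked items. Return the output whose pool contains the fewest marks on relevant items.

For each output, this count is Poisson with mean $qM_0$. If $M_0\le m/8$, the Chernoff bound shows that it is at least $qm/2$ with probability at most $e^{-qm/8}=\delta/(2J)$. If $M_0\ge m$, the same bound holds for the probability that it is at most $qm/2$. A union bound proves validity. This last stage uses at most $qN$ labels on average, which is within the stated cost.
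\end{proof}

\begin{remark}[Reference pool]
Items that belong to no pool can be deleted before the audit. Thus $N$ may be replaced by the size of the union of the pools, which is the smallest shared reference pool in the sense of~\cite[Section~4.7]{AS2026}. For a single generator this recovers the $N_0/m$ rate.
\end{remark}

\section{Why four thresholds force the penalty}
\label{sec:lower}

We first construct a search problem in which a hidden path cannot be found without probing a constant fraction of all cells. We then realise the paths as pools of four thresholds.

\subsection{Paths with short overlaps}

Fix an integer $L\ge8$, and put
\[
r=32L,\qquad\Delta=2^L,\qquad n=4^r,\qquad V=rn .
\]
A \emph{cell} is a pair consisting of a layer $i\in\{1,\dots,r\}$ and a word in $\mathbb Z_4^r$, so there are $V$ cells. Two words $\xi,\eta\in\mathbb Z_4^r$ define the set of $r$ cells
\[
e(\xi,\eta)=\{(i,\ \xi_1\cdots\xi_i\,\eta_{i+1}\cdots\eta_r):i=1,\dots,r\}.
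\]
Given words $c^1,\dots,c^\Delta$, the \emph{paths} are the $n\Delta$ sets $e(\xi,\xi+c^a)$, counted with multiplicity. For each $a$, the $n$ paths of class $a$ partition the cells. Each cell therefore lies on exactly $\Delta$ paths.

\begin{lemma}[Short overlaps]
\label{lem:overlap}
The words $c^1,\dots,c^\Delta$ can be chosen so that
\[
\frac1{V\Delta^2}\sum_v\ \sum_{e,e'\ni v}2^{\min\{L,|e\cap e'|\}}\le6,
\]
where $v$ ranges over cells and $e,e'$ over paths.
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. Fix a cell in layer $i$, and take the paths $e,e'$ of classes $a\ne a'$ through it. They share their cell in layer $i'$ exactly when $c^a$ and $c^{a'}$ agree on all coordinates $t$ with $\min(i,i')<t\le\max(i,i')$. Hence $|e\cap e'|=1+R_-+R_+$, where the two run lengths are independent and $\PP\{R_\pm\ge t\}\le4^{-t}$. It follows that
\[
\EE\,2^{R_\pm}\le1+\sum_{t\ge1}2^{t-1}4^{-t}=\frac32,\qquad\EE\,2^{|e\cap e'|}\le\frac92 .
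\]
The terms with $a=a'$ contribute $2^L/\Delta=1$ to the average. Its expectation is thus below $6$.
\end{proof}

Fix such words. A \emph{configuration} declares each cell active or inactive. Let $\PP_0$ be the uniform law on configurations in which every path has at least $r/4$ active cells. For a set $F$ of cells, let $Q_F$ be the uniform law on configurations in which this is required only of the paths disjoint from $F$. Under $Q_F$, the cells of $F$ are fair coins, independent of one another and of all other cells.

\begin{lemma}[Local independence]
\label{lem:local}
The law $\PP_0$ is well defined. If $|F|\le2r$, the total variation distance between $\PP_0$ and $Q_F$ is at most $\tau:=4^{-L}/1000$.
\end{lemma}

\begin{proof}
We use the Lov\'asz local lemma~\cite{EL} in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ of the others, where $4pd\le1$. Then with positive probability none occurs. Moreover, each has conditional probability at most $2p$, given that any specified collection of the others fails to occur. The second assertion is the inductive claim in the usual proof; see~\cite[Section~6.7]{MU}.

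Under independent fair coins, Hoeffding's inequality shows that a path has fewer than $r/4$ active cells with probability at most $p=e^{-r/8}=e^{-4L}$. A path meets at most $d=r\Delta$ paths. For $L\ge8$,
\[
4^L\cdot4pd=128L\,(8e^{-4})^L\le10^{-3}.
\]
So the local lemma applies, and $\PP_0$ exists. The law $\PP_0$ is $Q_F$ conditioned on the constraints of the at most $2r\Delta$ paths that meet $F$. Under $Q_F$, the probability that one of these constraints fails is at most $2r\Delta\cdot2p=4pd\le\tau$.
\end{proof}

\subsection{A hidden inactive path}

For a path $e$, let $\PP_e$ be the law obtained by drawing from $\PP_0$ and then making every cell of $e$ inactive. In the \emph{planted model}, a path $e^\star$ is chosen uniformly and the configuration is drawn from $\PP_{e^\star}$. A \emph{probe} reveals the state of one cell.

\begin{lemma}[Search lower bound]
\label{lem:search}
Let $\lambda=2^{-18}$. Consider a randomised adaptive strategy that never probes more than $\lambda V$ cells. In the planted model, it probes $L$ or more cells of $e^\star$ with probability at most $1/4$.
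\end{lemma}

\begin{proof}
We may assume that the strategy is deterministic and never repeats a probe. For $v\in e$, let $A_{e,v}$ be the event that $v$ is probed, that the number $t_{e,v}$ of cells of $e$ probed before $v$ is less than $L$, and that these cells are all inactive. Define
\[
X_{e,v}=2^{t_{e,v}}\mathbf 1\{A_{e,v}\}\le2^L,\qquad W_v=\frac1\Delta\sum_{e\ni v}X_{e,v}.
\]

Let $Q_F^0$ be the law obtained from $Q_F$ by making all of $F$ inactive. If a transcript $\sigma$ of probes and answers includes $t$ cells of $F$, all inactive, then
\begin{equation}
\label{eq:tilt}
Q_F^0(\sigma)=2^t\,Q_F(\sigma).
\end{equation}
We sum this identity over transcripts after which the next probe is $v$. These are mutually exclusive events.

With $F=e$, this gives $\EE_{Q_F}X_{e,v}=Q_F^0(A_{e,v})$. By Lemma~\ref{lem:local}, the laws $\PP_0$ and $Q_F$ are within distance $\tau$, and hence so are $\PP_e$ and $Q_F^0$. Therefore
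\begin{equation}
\label{eq:first}
\PP_e(A_{e,v})\le\EE_0X_{e,v}+(1+2^L)\tau\le\EE_0X_{e,v}+10^{-3}.
\end{equation}
Next take $F=e\cup e'$, where both paths contain $v$. On $A_{e,v}\cap A_{e',v}$, the sum $t_{e,v}+t_{e',v}$ exceeds the number of earlier probes in $F$ by at most $\min\{L,|e\cap e'|\}$. So~\eqref{eq:tilt} gives
\[
\EE_{Q_F}[X_{e,v}X_{e',v}]\le2^{\min\{L,|e\cap e'|\}} .
\]
Replacing $Q_F$ by $\PP_0$ adds at most $4^L\tau\le1$. Lemma~\ref{lem:overlap} now yields $\sum_v\EE_0W_v^2\le7V$. Since $W_v=0$ unless $v$ is probed, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:second}
\sum_v\EE_0W_v\le\sqrt{7V\cdot\lambda V}=V\sqrt{7\lambda}.
\end{equation}

Under $\PP_e$, if at least $L$ cells of $e$ are probed, then exactly $L$ of the events $A_{e,v}$ occur. By~\eqref{eq:first} and~\eqref{eq:second}, the probability in the statement is at most
\[
\frac1L\cdot\frac1{n\Delta}\sum_e\sum_{v\in e}\PP_e(A_{e,v})
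\le\frac rL\left(\sqrt{7\lambda}+10^{-3}\right)<\frac14 .\qedhere
\]
\end{proof}

\begin{remark}[Why the background is conditioned]
If all cells off $e^\star$ were active, one layer would reveal a cell of $e^\star$, at a cost of only $V/r$ probes. Inactive decoys are therefore needed. With independent decoys, however, there would be many wholly inactive paths on average, since $n\Delta2^{-r}$ is large. The law $\PP_0$ removes all these accidental solutions while remaining almost independent along any two paths.
\end{remark}

\subsection{From paths to thresholds}

\begin{theorem}[Lower bound on selection label complexity]
\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $k\ge4$ and $N/m\ge\max\{C_0,k^2\}$. There are $k$ scores on a corpus of size $N$ such that any selection audit which, for every $S$, satisfies
\[
M_0(\widehat g)<m\qquad\text{and}\qquad B_N(\widehat g)\le B^\star+\frac1{64}\left(\frac mN\right)^{1/8}
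\]
with probability at least $7/8$ has cost at least
\[
c\,\min\left\{N,\ \frac Nm\,k\log\frac Nm\right\}.
\]
\end{theorem}

\begin{proof}
Put $K=\lfloor k/4\rfloor$ and $L=\lfloor\log_2(N/m)/512\rfloor$, with $C_0$ chosen so that $L\ge8$. Define $r,n,V$ as above. Then $n^4=2^{256L}\le\sqrt{N/m}$ and $2K\le\sqrt{N/m}$, so $Kn^4m\le N/2$. Set
\[
b=\left\lfloor\frac N{2KV}\right\rfloor,\qquad u=\left\lceil\frac{16m}{Kr}\right\rceil .
\]
Since $V\le n^4$, we have $u\le m\le b$. Also $b\ge N/(4KV)$.

\textbf{The scores.}
Rank the words from $1$ to $n$ in two ways: lexicographically from the left, and lexicographically from the right. Consider a cell $(i,\omega)$. The words that begin with $\omega_1\cdots\omega_i$ form an interval $[\alpha,\beta]$ in the first ranking. The words that end with $\omega_{i+1}\cdots\omega_r$ form an interval $[\alpha',\beta']$ in the second. Assign to the cell the point
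\[
(\alpha,\ n+1-\beta,\ \alpha',\ n+1-\beta')\in\{1,\dots,n\}^4 .
\]
Assign to a path $e(\xi,\eta)$ the point $(\rho,n+1-\rho,\rho',n+1-\rho')$, where $\rho$ is the first rank of $\xi$ and $\rho'$ is the second rank of $\eta$. A cell lies on a path exactly when its point is coordinatewise at most that of the path. Call a point of $\{1,\dots,n\}^4$ a \emph{guard point} if it is not coordinatewise at most the point of any path. For example, $(n,n,n,n)$ is a guard point.

The corpus has $K$ parts. Each part uses its own four scores, and its items have all other scores equal to zero. A part has $b$ items at the point of each cell, and $m$ \emph{guard items} at each guard point. This uses at most $N$ items. Any remaining items have all scores equal to $n+1$.

\textbf{The labelling.}
Independently for each part $p$, draw a path $e_p^\star$ and a configuration from the planted model. Independently of these, choose a uniformly random set of $u$ \emph{designated} items in every cell. The relevant items are the guard items and the designated items of active cells.

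Setting the thresholds at the points of $e_1^\star,\dots,e_K^\star$, and any unused thresholds at zero, gives a zero-miss pool of $Krb\ge N/(4n)$ items. The permitted burden slack amounts to at most $N/(64n)\le Krb/16$ items. A successful audit thus returns a pool with at least $15Krb/16$ items.

\textbf{A successful audit locates planted paths.}
Consider a non-empty pool with fewer than $m$ misses. Its thresholds are non-negative. Fix a part. If one of its four thresholds is below $1$, the pool contains nothing from that part. Otherwise, round the four thresholds down and cap them at $n$. The resulting point is not a guard point, since the pool would then contain $m$ guard items. In either case, the pool meets part $p$ in a union of whole cells of a single path $f_p$. The pool contains none of the remaining items, since that would produce the guard point $(n,n,n,n)$. We select $f_p$ as a function of the returned pool, arbitrarily if the pool does not have this form.

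On success, the paths $f_1,\dots,f_K$ have at most $Kr/16$ cells outside the pool, and fewer than $m/u\le Kr/16$ active cells inside it. They therefore have fewer than $Kr/8$ active cells in all. Hence at least $3K/7$ of them have fewer than $7r/32$ active cells. Each had at least $r/4$ active cells before planting, so each of these shares more than $r/32=L$ cells with $e_p^\star$. Thus
\begin{equation}
\label{eq:locate}
\sum_{p=1}^K\PP\{|f_p\cap e_p^\star|\ge L\}\ge\frac78\cdot\frac{3K}7=\frac{3K}8 .
\end{equation}

\textbf{From labels to probes.}
Let $U_p$ be the number of cells of part $p$ in which the audit inspects a designated item. Define a probing strategy for part $p$ as follows. It generates the other parts and all designated sets itself, and runs the audit. It probes a cell of part $p$ when the audit first inspects a designated item there; no other label depends on that cell's state. It gives up rather than exceed $\lambda V/2$ probes. If the audit finishes, it also probes the $r\le\lambda V/2$ cells of $f_p$. Lemma~\ref{lem:search} gives
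\[
\PP\{|f_p\cap e_p^\star|\ge L,\ U_p\le\lambda V/2\}\le\frac14 .
\]
With~\eqref{eq:locate}, this shows that $\sum_p\PP\{U_p>\lambda V/2\}\ge K/8$. So $\EE\sum_pU_p\ge\lambda KV/16$.

Let $T$ be the number of items inspected. Suppose that fewer than $b/2$ items of a cell have been inspected, none of them designated. Then the next item inspected there is designated with conditional probability at most $2u/b$. At most $2T/b$ cells ever have $b/2$ or more items inspected. Hence
\[
\EE\sum_pU_p\le\frac{2u+2}b\,\EE T\le\frac{4u}b\,\EE T .
\]
Combining the two estimates,
\[
\EE T\ge\frac{\lambda KVb}{64u}\ge\frac{\lambda N}{256u}\ge\frac\lambda{512}\,N\min\left\{1,\frac{Kr}{16m}\right\}.
\]
Since $Kr$ is at least a constant multiple of $k\log(N/m)$, this is the stated bound on average over the labelling. It therefore holds for some fixed $S$.
\end{proof}

\begin{remark}[Linear rules]
The map in the proof of Lemma~\ref{lem:three}, with base $5$, turns four-threshold pools into halfspaces of $\mathbb R^4$. The same transition therefore holds for pre-specified families of linear rules. No family in three features incurs a multiplicity penalty, and some family in four features incurs the factor $\log(N/m)$.
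\end{remark}

\section{Minimax label complexity}
\label{sec:minimax}

Two elementary bounds complete the table. The first keeps track of the confidence level in the planting argument of~\cite[Section~4.5]{AS2026}. The second shows that Theorem~\ref{thm:upper} needs adaptivity.

\begin{proposition}[Confidence and non-adaptive lower bounds]
\label{prop:elementary}
There is an absolute constant $c>0$ such that, for $N/m\ge2$ and $\delta\le1/8$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\mathsf C_k(N,m,\delta)\ge c\min\{N,(N/m)\log(1/\delta)\}$ for every $k\ge1$.
\item $\mathsf C_k^{\mathrm{na}}(N,m,\delta)\ge c\min\{N,(N/m)\log(N/m)\}$ for every $k\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $m\le b/2$ and $t\le b/4$, a uniform $m$-subset of $b$ items avoids a given set of at most $t$ items with probability at least
\begin{equation}
\label{eq:avoid}
(1-2t/b)^m\ge e^{-4tm/b}.
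\end{equation}
Let $H$ be the cost of a valid audit. In both parts we may assume that $H\le N/64$.

(i) Make all scores equal, so that the only non-empty pool is the whole corpus. When $S=\varnothing$, the audit returns this pool after at most $2H$ labels with probability at least $7/8-1/2=3/8$. Replace $S$ by a uniform $m$-subset. The run is unchanged if this subset avoids the inspected items, and its output is then wrong. So $\delta\ge\frac38e^{-8Hm/N}$ by~\eqref{eq:avoid}, which gives $H\ge(N/16m)\log(1/\delta)$.

(ii) Extra scores can be made constant, so take $k=2$. Let $n=\lfloor\sqrt{N/(2m)}\rfloor$. By (i) we may assume that $n\ge4$. Form $n$ blocks of $b=\lfloor N/(2n)\rfloor$ items, with block $i$ at the point $(i,n+1-i)$. Place $m$ relevant items at each point $(i,j)\in\{1,\dots,n\}^2$ with $i+j>n+1$, and place any remaining items at $(n+1,n+1)$. A uniformly chosen block has no relevant item, and each other block has an independent uniform $m$-subset of relevant items. The chosen block is then the only correct output.

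Call a block \emph{light} if at most $4H/n$ of its items are inspected. The chosen block is light with probability at least $3/4$. Condition on the inspected set, and let $Q$ be the law under which every block has a uniform $m$-subset. When block $i$ is chosen, the observations have the law $Q$ conditioned on finding nothing in block $i$. For a light block, that event has $Q$-probability at least $e^{-64Hm/N}$ by~\eqref{eq:avoid}. The probability that the chosen block is light and is returned is therefore at most
\[
\frac{e^{64Hm/N}}n\sum_iQ\{\text{block }i\text{ is returned}\}\le\frac{e^{64Hm/N}}n .
\]
Validity requires this probability to be at least $5/8$. So $H\ge(N/64m)\log(5n/8)$.
\end{proof}

\begin{corollary}[Minimax label complexity of threshold selection]
\label{cor:minimax}
Let $k\ge1$, $N/m\ge\max\{2,k^2\}$ and $0<\delta\le1/8$. Up to absolute constant factors,
\[
\mathsf C_k(N,m,\delta)\asymp
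\begin{cases}
\min\left\{N,\ \dfrac Nm\log\dfrac1\delta\right\}, & k\le3,\\[12pt]
\min\left\{N,\ \dfrac Nm\left(k\log\dfrac Nm+\log\dfrac1\delta\right)\right\}, & k\ge4 .
\end{cases}
\]
For $\mathsf C_k^{\mathrm{na}}$, the first expression holds when $k=1$ and the second when $k\ge2$.
\end{corollary}

\begin{proof}
Labelling the whole corpus is valid at cost $N$. Otherwise, draw a uniform sample with replacement and return a largest live pool. This succeeds if the sample meets every set $E_\theta\cap S$ of size at least $m$. For $k=1$ these sets are nested, so $\lceil(N/m)\log(1/\delta)\rceil$ draws suffice.

In general these sets have VC dimension at most $k$. The $\varepsilon$-net theorem~\cite{HW,BEHW} states that, for such a class and $\varepsilon\le1/2$, a sample of size $O(\varepsilon^{-1}(k\log(1/\varepsilon)+\log(1/\delta)))$ meets every member of mass at least $\varepsilon$, with probability at least $1-\delta$. Taking $\varepsilon=m/N$ gives the second expression as a non-adaptive upper bound. The adaptive upper bound for $k\le3$ is Theorem~\ref{thm:upper} with Lemma~\ref{lem:three}.

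For the lower bounds, combine Proposition~\ref{prop:elementary} with Theorem~\ref{thm:lower}, using that the larger of two bounds is at least half their sum. If $N/m<C_0$, then $k\log(N/m)$ is bounded by an absolute constant, and Proposition~\ref{prop:elementary}(i) alone suffices.
\end{proof}

\section{Conclusion and future directions}

Choosing up to three thresholds costs no more, in order of magnitude, than certifying one generator that excludes a constant fraction of the corpus. From four thresholds on, adaptive labelling gains nothing in worst-case order over one uniform sample. The penalty-free guarantee of~\cite{AS2026} thus extends from one threshold to three and no further.

\paragraph{Constants.}
The results concern rates. The constants in both proofs are large, and the audit of Section~\ref{sec:upper} would need a much finer analysis before it could be used for sample-size planning.

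\paragraph{Further directions.}
Our benchmark is the best zero-miss generator. We do not know whether three thresholds remain penalty-free when the benchmark may miss a small constant fraction of $m$ items. The lower bound also requires the output to belong to the pre-specified family. It remains open how many labels are needed when the audit may return an arbitrary candidate set of the same burden.

\end{document}
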